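# A Rank-One Proof of the Necessity of the Small Phase Condition for Symmetric Systems with Realizable Phase Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Yang, Chen and Qiu states that a symmetric, frequency-wise quasi-sectorial system is robustly stable against symmetric phase bounded uncertainty exactly when it is stable and meets the small phase condition. Their proof passes through the canonical form of real symmetric pencils. We give a proof that uses no matrix factorization: rotating one complex vector produces a real rank-one destabilizing direction. We assume that the phase bounds are realizable by scalar systems, which the original proof uses tacitly. An example shows that the statement is false for arbitrary bounds, and our argument also covers every pair of bounds for which it is true in the scalar case. Separately, we obtain the real generalized sectorial decomposition of a complex symmetric semi-sectorial matrix by a short induction.

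*Key words:* Small phase theorem; Robust stability; Symmetric systems; Numerical range; Rank-one uncertainty.

## 1 Introduction

The phases of a matrix are read off from its numerical range [2,3,4]. For multi-input multi-output linear time-invariant systems they lead to the small phase theorem, which certifies feedback stability when the phases of the two loop components sum to less than $\pi$ in absolute value [5].

Converse results are available for constant matrices [3,4,6,7]. They are harder to obtain for systems, because a destabilizing complex matrix must be extended to a real rational function that obeys the phase bounds at all frequencies. Yang, Chen and Qiu [1] found a way to do this for symmetric systems, $G(s)=G^T(s)$, a class that includes reciprocal circuits and collocated mechanical structures. They start from Thompson's classification of real symmetric pencils [8], examine the numerical ranges of its four families of blocks, and deduce that $G(j\omega)$ is diagonalized by a real congruence. The destabilizing system is built from that congruence. The same factorization is used in the recent study [9] of real angular stability radii. We know of no other proof of the theorem in the literature.

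In this paper, we show that one real vector can replace the congruence. For a scalar system $h$ and a real vector $x$, the symmetric system $H=hxx^T$ satisfies

$$\det(I+GH)=1+h\,x^TGx. \tag{1}$$

Robust stability therefore prevents $h\,x^TGx$ from being negative. For symmetric $G$, a few lines extend this from real to complex vectors, and the phase condition follows. The argument needs neither a canonical form nor the simultaneous diagonalization of two quadratic forms. We also prove sufficiency rather than quoting it.

One hypothesis has to be made explicit. The proof in [1] selects a scalar uncertainty with a prescribed phase at one frequency. For arbitrary phase bounds there may be no such uncertainty, and [1, Theorem 2] can then fail even for scalar systems. We prove the theorem for *realizable* bounds, a condition implied by the availability of that selection. We then show that any bounds for which the statement holds in dimension one work in all dimensions. Thus every pair of bounds for which the theorem of [1] is true is covered.

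Section 2 recalls matrix phases and proves the lemma on real vectors. Section 3 proves the main theorem. Section 4, on which that proof does not depend, discusses the phase bounds and recovers the factorization of [1]. Section 5 concludes.

We write $(\cdot)^T$ for the transpose and $(\cdot)^H$ for the conjugate transpose. The closed right half plane, including $\infty$, is $\overline{\mathbb C}_+$. The proper real rational $m\times m$ matrices form $\mathcal R^{m\times m}$, and the stable ones form $\mathcal{RH}_\infty^{m\times m}$. Sets of real numbers are added elementwise. "Negative" always means real and strictly negative.

## 2 Matrix Phases and Complex Symmetric Matrices

### 2.1 Phases of Matrices

The numerical range $W(C)=\{z^HCz:\|z\|=1\}$ of $C\in\mathbb C^{n\times n}$ is compact and convex. The matrix $C$ is called

- *sectorial* if $0\notin W(C)$;
- *quasi-sectorial* if it is unitarily similar to $\mathrm{diag}\{0,C_s\}$ with $C_s$ sectorial, where either block may be absent;
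- *semi-sectorial* if $W(C)$ lies in a closed half plane whose boundary contains $0$.

For semi-sectorial $C\ne0$, the phase sector $\Phi(C)=[\underline\phi(C),\overline\phi(C)]$ is the interval of angles between the two rays from $0$ that support $W(C)$. It has length at most $\pi$, and a branch modulo $2\pi$ must be chosen. We put $\Phi(0)=\emptyset$. See [2,3,4] for details. Only two immediate consequences of the definitions are needed.

**(F1)** If $C$ is semi-sectorial, every nonzero $z^HCz$ has an argument in $\Phi(C)$.

**(F2)** If $C$ is quasi-sectorial, every point of $\Phi(C)$ is such an argument, and $z^HCz=0$ only when $Cz=0$.

### 2.2 Real Vectors for Complex Symmetric Matrices

The next lemma takes the place of the factorization theory in [1].

**Lemma 1.** *Let $C=C^T\in\mathbb C^{n\times n}$. If $z^HCz$ is negative for some $z\in\mathbb C^n$, then $x^TCx=-1$ for some $x\in\mathbb R^n$.*

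**Proof.** Let $B$ be the entrywise imaginary part of $C$. Multiply $z$ by a scalar of modulus one so that $\mathrm{Re}(z^TBz)=0$. This leaves $z^HCz$ unchanged. Writing $z=x+jy$ with $x,y$ real, we have

$$x^TBx-y^TBy=0,\qquad x^TCx+y^TCy=z^HCz,$$

where the second identity uses $C=C^T$. Its imaginary part gives $x^TBx+y^TBy=0$, so $x^TBx=y^TBy=0$. Hence $x^TCx$ and $y^TCy$ are real and have a negative sum. One of them is negative, and we rescale the corresponding vector. ∎

**Remark 1.** Lemma 1 is classical in substance: it follows from the convexity theorem of Dines [10], see also Brickman [11]. The rotation is the two-vector case of a device of Sturm and Zhang [12]. The real and imaginary parts of a destabilizing vector are also used in [9], for constant real perturbations. Our contribution is the use of the lemma with (1).

## 3 Necessity of the Small Phase Condition for Symmetric Systems

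We use the setting of [1]. A stable system $G$ is frequency-wise semi-sectorial (quasi-sectorial) if $G(j\omega)$ is semi-sectorial (quasi-sectorial) for all $\omega\in[0,\infty]$. In [1] these notions also allow semi-simple poles on the imaginary axis. Such systems are admitted in Theorem 1, but both sides of its equivalence force $G$ to be stable, so we recall the phase response only in that case.

Indent the imaginary axis to the right, by detours of sufficiently small radius $\epsilon$, at the zeros of $G$. A zero at $\infty$ is bypassed with radius $1/\epsilon$. The upper half of this contour starts at $0$, or at $\epsilon$ if $0$ is a zero. As in [1], every system is assumed accretive at the starting point, its phase sector is centered at $0$ there, and $\Phi(G(s))$ is continued continuously along the contour. For symmetric $G$, this normalization gives $G(\epsilon)\ge0$ for small $\epsilon>0$ and $\Phi(G(0))\subset\{0\}$.

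For fixed $z$, the argument of $z^HG(s)z$ that lies in $\Phi(G(s))$ is then continuous wherever $z^HG(s)z\neq0$. The same continuity fixes the branch of $\Phi(G(j\omega))$ at the bypassed zeros. The phase response of a scalar system $h$ is written $\angle h(j\omega)$.

The negative feedback interconnection of $G,H\in\mathcal R^{m\times m}$ is stable if

$$G\#H=\begin{bmatrix}I-H(I+GH)^{-1}G&-H(I+GH)^{-1}\\(I+GH)^{-1}G&(I+GH)^{-1}\end{bmatrix}\in\mathcal{RH}_\infty^{2m\times2m}.$$

For stable $G$ and $H$, this means that $\det(I+GH)$ has no zero in $\overline{\mathbb C}_+$.

Let $\alpha,\beta:[0,\infty]\to\mathbb R$ satisfy $0\le\beta-\alpha<2\pi$ and, as in [1], $\alpha(0)=\beta(0)=0$. Denote by $\mathcal C_s[\alpha,\beta]$ the set of symmetric, frequency-wise semi-sectorial $H\in\mathcal{RH}_\infty^{m\times m}$ such that

$$\Phi(H(j\omega))\subset[\alpha(\omega),\beta(\omega)]\quad\text{for all }\omega\in[0,\infty].$$

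For $m=1$ we write $\mathcal C_1[\alpha,\beta]$. An angle $\theta$ is *attained at* $\omega$ if some $h\in\mathcal C_1[\alpha,\beta]$ has $h(j\omega)\ne0$ and $\angle h(j\omega)=\theta$. The bounds are *realizable* if the following hold.

**(R1)** For $0<\omega<\infty$, both $\alpha(\omega)$ and $\beta(\omega)$ are attained at $\omega$.

**(R2)** The interval $[\alpha(\infty),\beta(\infty)]$ contains a multiple of $\pi$, and every multiple of $\pi$ in it is attained at $\infty$.

**Theorem 1.** *Let $\alpha,\beta$ be realizable, and let $G\in\mathcal R^{m\times m}$ be symmetric and frequency-wise quasi-sectorial. Then $G\#H$ is stable for all $H\in\mathcal C_s[\alpha,\beta]$ if and only if $G$ is stable and*

$$\Phi(G(j\omega))\subset(-\pi-\alpha(\omega),\ \pi-\beta(\omega))\quad\text{for all }\omega\in[0,\infty]. \tag{2}$$

*Sufficiency does not require realizability.*

Since (2) concerns real numbers rather than angles modulo $2\pi$, we first record that a continuous phase which starts at $0$ and avoids $\pm\pi$ stays between them.

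**Lemma 2.** *Let $G$ be stable, symmetric and frequency-wise quasi-sectorial, and let $h\in\mathcal C_1[\alpha,\beta]$. Suppose that $h(s)z^HG(s)z$ is never negative for $s\in\overline{\mathbb C}_+$ and $z\in\mathbb C^m$. Then*

$$J(\omega):=\Phi(G(j\omega))+\Phi(h(j\omega))\subset(-\pi,\pi)\quad\text{for all }\omega\in[0,\infty]. \tag{3}$$

**Proof.** We may assume that neither $G$ nor $h$ is identically zero. By (F2), the interval $J(\omega)$ omits $\pm\pi$, so it lies in $(-\pi,\pi)$ as soon as it meets $[-\pi,\pi]$. Between the finitely many zeros of $G$ and $h$ on the axis, $J$ is continuous and so cannot leave $(-\pi,\pi)$.

To pass such a zero $j\omega_1$, fix $z$ with $g=z^HGz\not\equiv0$, and with $g(j\omega_1)\ne0$ if $j\omega_1$ is not a zero of $G$. Along a small detour, the continuous argument of $hg$ leads from a point of $J(\omega_1-\epsilon)$ to a point of $J(\omega_1+\epsilon)$. (If one of the two contours is not indented there, the corresponding factor is nonzero at $j\omega_1$ and the detour does not affect its argument.) This argument never equals $\pm\pi$, so the inclusion carries over. In the same way, the quarter circle from $\epsilon$ to $j\epsilon$, on which the argument starts at $0$, gives $J(\epsilon)\subset(-\pi,\pi)$.

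This proves (3) except at $0$, $\infty$ and the zeros. At those frequencies, each point of $J(\omega)$ is a limit of points of the neighboring intervals, and hence lies in $[-\pi,\pi]$. ∎

**Proof of Theorem 1.** *Necessity:* The choice $H=0$ shows that $G$ is stable. Let $h\in\mathcal C_1[\alpha,\beta]$. For real $x\ne0$, the system $hxx^T$ is symmetric and has the phase response of $h$, so it belongs to $\mathcal C_s[\alpha,\beta]$. By (1),

$$h(s)\,x^TG(s)x\ne-1\quad\text{for all }s\in\overline{\mathbb C}_+,\ x\in\mathbb R^m.$$

Lemma 1, applied to $h(s)G(s)$, shows that $h(s)z^HG(s)z$ is never negative. Hence (3) holds for every $h\in\mathcal C_1[\alpha,\beta]$.

For $0<\omega<\infty$, condition (2) follows by choosing $h$ to attain $\alpha(\omega)$ and then $\beta(\omega)$. At $\omega=0$ it holds by the normalization. Finally, $G(\infty)$ is real, symmetric and quasi-sectorial, so either it is zero or $\Phi(G(\infty))=\{k\pi\}$ for an integer $k$. In the latter case, (R2) and (3) show that the interval $k\pi+[\alpha(\infty),\beta(\infty)]$ contains $0$ and no other multiple of $\pi$. This gives (2) at $\infty$.

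*Sufficiency:* We give the standard homotopy argument for the small phase theorem. Let $H\in\mathcal C_s[\alpha,\beta]$. By (2),

$$\Phi(G(j\omega))+\Phi(H(j\omega))\subset(-\pi,\pi)\quad\text{for all }\omega\in[0,\infty]. \tag{4}$$

Suppose that $(I+tGH)v=0$ at some such $j\omega$, with $0<t\le1$ and $v\ne0$. Put $u=tHv$. Then $Gu=-v\neq0$, so $u^HGu=-u^Hv$ is nonzero by (F2). Therefore

$$t\,(u^HGu)(v^HHv)=-|u^Hv|^2<0,$$

which contradicts (F1) and (4). By conjugate symmetry, $\det(I+tGH)$ thus has no zero on the extended imaginary axis for $0\le t\le1$. By the argument principle, its number of zeros in the right half plane is independent of $t$. There are none for $t=0$, so $G\#H$ is stable. ∎

**Remark 2.** When a phase $\phi$ of $G(j\omega_0)$ violates (2), the proof in [1] takes for granted an $h\in\mathcal C_1[\alpha,\beta]$ for which $h(j\omega_0)e^{j\phi}$ is negative. If such a choice is always possible, the bounds are realizable. For (R1), take $\phi=\pi-\beta(\omega_0)$ and $\phi=-\pi-\alpha(\omega_0)$. For (R2), take large even and odd multiples of $\pi$.

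If this $h$ is granted, Lemma 2 is not needed. The whole necessity argument is then to apply Lemma 1 to $h(j\omega_0)G(j\omega_0)$ and observe from (1) that $hxx^T$ destabilizes $G$.

## 4 Discussions on the Phase Bounds and on Real Factorizations

### 4.1 The Role of Realizability

The first example shows that constant and weighted sectors are realizable. The second shows that some restriction on the bounds is unavoidable.

**Example 1.** Let $\alpha=a$ and $\beta=b$ on $(0,\infty]$, where $-\pi<a\le0\le b<\pi$. For $k>0$ and $0<\omega_0<\infty$, the system

$$h(s)=\Big(\frac{ks+\omega_0}{s+k\omega_0}\Big)^2\quad\text{has}\quad\angle h(j\omega)=2\arctan\frac{(k-k^{-1})\,\omega\omega_0}{\omega^2+\omega_0^2}.$$

This phase always lies between $0$ and its value at $\omega_0$, and that value ranges over $(-\pi,\pi)$ as $k$ varies. Hence (R1) holds, and $h=1$ gives (R2). Multiplying these systems by a weight $w$ shows that the bounds $\angle w(j\omega)+a$ and $\angle w(j\omega)+b$ are also realizable, whenever $w,w^{-1}\in\mathcal{RH}_\infty$ and $w(0)>0$.

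**Example 2.** Let $m=1$ and

$$G(s)=\frac1{s+1},\qquad\alpha(\omega)=-\frac{3\pi}4\max\{0,\,1-|\omega-1|\},\qquad\beta=0.$$

Then $\angle G(j\omega)+\alpha(\omega)\ge-\pi$, with equality exactly at $\omega=1$. So (2) fails.

If $h\in\mathcal C_1[\alpha,\beta]$ and $h(j)\ne0$, then $\angle h(j\omega)$ is differentiable at $\omega=1$. Since it is bounded below by $\alpha$, it cannot touch the V-shaped corner of $\alpha$ there. Thus (4) holds for every $h\in\mathcal C_1[\alpha,\beta]$, and the sufficiency argument shows that every $G\#h$ is stable. The statement of [1, Theorem 2] is therefore false for these continuous bounds.

The only obstruction is a scalar one.

**Corollary 1.** *Let $\alpha,\beta$ be bounds as in Section 3, not necessarily realizable. If the equivalence in Theorem 1 holds for all scalar $G$, then it holds in every dimension $m$.*

**Proof.** Only necessity is at issue. The set $\mathcal C_1[\alpha,\beta]$ contains some $h\not\equiv0$. Otherwise every $(s+1)^{-k}$ would be robustly stable and would satisfy (2), which is impossible at $\omega=1$ for large $k$.

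Let $G\#H$ be stable for all $H\in\mathcal C_s[\alpha,\beta]$. Then $G$ is stable. Given $\phi\in\Phi(G(j\omega))$, apply (F2) and Lemma 1 to $-e^{-j\phi}G(j\omega)$. This yields a real $x$ such that $g=x^TGx$ satisfies $g(j\omega)=e^{j\phi}$. The scalar system $g$ is stable and positive for small $s>0$. By (1), it is robustly stable against $\mathcal C_1[\alpha,\beta]$, so it satisfies (2) by hypothesis.

It remains to check that $\angle g(j\omega)$ equals $\phi$ exactly, and not just modulo $2\pi$. Continue both values, as arguments of $g$, to a nearby frequency $\omega'$ with $h(j\omega')\ne0$. Inclusion (3) was derived without realizability and applies to both $G$ and $g$. It places both values in the open interval $(-\pi,\pi)-\angle h(j\omega')$, so they coincide. ∎

### 4.2 The Real Generalized Sectorial Decomposition

The factorization in [1, Theorem 1] was not used above, but it is of independent interest. It too can be proved without [8]. The induction below is in the spirit of the reduction of Fix and Heiberger [13]. Pencils containing a semidefinite matrix were also studied by Uhlig [14]. Put

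$$\tilde E=\begin{bmatrix}0&-j\\-j&1\end{bmatrix}.$$

**Theorem 2.** *A matrix $C\in\mathbb C^{n\times n}$ is symmetric and semi-sectorial if and only if*

$$C=T^T\,\mathrm{diag}\{0,\ e^{j\phi_1},\dots,e^{j\phi_p},\ e^{j\theta_0}\tilde E,\dots,e^{j\theta_0}\tilde E\}\,T$$

*for a nonsingular $T\in\mathbb R^{n\times n}$ and real numbers $\theta_0+\frac\pi2\ge\phi_1\ge\dots\ge\phi_p\ge\theta_0-\frac\pi2$. The zero block has size $n-\mathrm{rank}\,C$, and any type of block may be absent.*

**Proof.** *Sufficiency:* Such a $C$ is symmetric, and $e^{-j\theta_0}C$ has a positive semidefinite Hermitian part.

*Necessity:* Choose $\theta_0$ so that $e^{-j\theta_0}C=A+jB$ with $A,B$ real symmetric and $A\ge0$. It suffices to reduce $A+jB$ by a real congruence to scalar blocks and copies of $\tilde E$. The scalar blocks then have nonnegative real part, and scaling and reordering give the stated form.

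If $A>0$, diagonalize $A^{-1/2}BA^{-1/2}$ orthogonally. Otherwise we split off one block, on a subspace with a complement orthogonal to it for both $A$ and $B$, and use induction on $n$.

*Case 1. Some nonzero real $x\in\ker A$ has $Bx=0$ or $x^TBx\ne0$.* Then $\mathrm{span}\{x\}$ splits off. Use any complement if $Bx=0$, and $\{v:x^TBv=0\}$ otherwise.

*Case 2. There is no such $x$.* By polarization, the bilinear form of $B$ vanishes on $\ker A$. Take a nonzero real $x\in\ker A$. Then $Bx$ is nonzero and orthogonal to $\ker A$, so $Ay=-Bx$ for some real $y$, and $y^TAy>0$. Scale $x$ and $y$ together so that $y^TAy=1$, which gives $x^TBy=-1$. Replacing $y$ by $y+\frac12(y^TBy)x$ preserves these relations and makes $y^TBy=0$.

In the basis $x,y$, the form $A+jB$ now has matrix $\tilde E$. Since $B$ is nondegenerate on $\mathrm{span}\{x,y\}$, the $B$-orthogonal subspace is a complement. It is also $A$-orthogonal, because $Ax=0$ and $Ay=-Bx$. ∎

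## 5 Conclusion

For symmetric, frequency-wise quasi-sectorial systems and realizable phase bounds, the necessity of the small phase condition follows from the rank-one identity (1) and the rotation of a single vector. For general bounds, the same argument shows that the equivalence holds in all dimensions as soon as it holds for scalar systems, where it can fail. Symmetry is essential to Lemma 1, and we make no claim about the asymmetric problem posed in [1].
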